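# The Tower Algorithm Can Need Exponentially Many Cells Where Two Suffice

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tower algorithm grows a network by training one threshold cell at a time, and its convergence theorem promises one more correct example per cell. This paper shows how little more can be promised, even when training is optimal and a very small network fits the data. The results, for $p$ Boolean inputs, concern 1) *size*—on the truth table of a certain two-cell function the algorithm gains exactly one example per cell and builds at least $2^p/(4p^{3/2})$ cells; 2) *error*—on data that two cells fit, the first cell reaches error 1/3, but any smaller constant can take exponentially many cells; 3) *lookahead*—for fixed $k$, training $k$ consecutive tower cells jointly can take exponentially many steps on data that $k+1$ cells fit; and 4) *wiring*—if the $k$ new cells may be freely wired to one another and to the previous output, then for fixed $2\le k<m$ the worst-case number of steps to reach a sufficiently small constant error, on data that $m$ cells fit, is $p^{\Theta(m-k)}$. The lower bounds in 2)–4) use training sets with repeated examples.**

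## I. Introduction

Constructive learning algorithms add cells to a network until the training examples are fit. One of the simplest is Gallant's tower algorithm [1], [2], also studied by Nadal [3]. Each new cell sees the inputs and the cell just below it, is trained to make as few errors as possible, and is then frozen.

Theorem 2 of [1] shows that, on noncontradictory Boolean data, an optimal new cell gains at least one example. Related algorithms have similar guarantees [4], [5]. One might hope for much faster progress when a small tower fits the data. Indeed [1] reports that the algorithm found compact towers for parity, and attributes its slowness on large problems to cells that are not trained to optimality.

This paper shows that the difficulty remains when training is perfect. The guarantee of one example per cell is exact, for exponentially many cells, on a function that two cells compute. Training a fixed number of tower cells together does not remove the exponential growth. Training two cells together with one additional connection does remove it, for targets of any fixed size. Table I summarizes the bounds.

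**TABLE I. Worst-case number of steps with optimal training ($k$, $m$, and $\epsilon$ fixed)**

| Added at each step | Cells that fit the data | Error sought | Steps | Theorem |
|---|---|---|---|---|
| One cell | 2 | 0 | at least $2^p/(4p^{3/2})$ | 1 |
| One cell | 2 | 1/3 | 1 | 2 |
| One cell | 2 | $\epsilon<1/3$ | $2^{\Omega(p)}$ | 2 |
| Chain of $k$ cells | $k+1$ | small $\epsilon$, depending on $k$ | $2^{\Omega(p)}$ | 3 |
| $k\ge2$ freely wired cells | $m>k$ | $0<\epsilon\le 2^{-m}/(8m)$ | $\Omega(p^{m-k})$ and $O((p^2\log p)^{m-k+1})$ | 4, 5 |

The closest earlier lower bounds are those of Turán and Vatan [6] and Chattopadhyay *et al.* [7] for linear decision lists. They yield functions for which *no* small tower exists. Here a small tower always exists, and the algorithm fails to build it. The obstacle is also different from the computational hardness of training [8], since optimal weights are supplied free of charge. Buhot and Gordon [9] have analyzed the size of a greedily grown network on random labels, and limitations of greedy growth are known for decision trees [10], [11].

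Section II fixes the model. Section III treats the tower algorithm itself, and Section IV treats steps of several cells. The proof of the last lower bound is in the Appendix.

## II. Basic Definitions

Inputs are vertices $x$ of the cube $\{+1,-1\}^p$. A *cell* outputs the sign of an affine function of the values it sees, with $\operatorname{sgn}0=0$. In a *network* each cell may see the inputs and all earlier cells, and the last cell gives the output. In a *tower* each cell sees only the inputs and the preceding cell.

A *training set* is a finite list of inputs with labels $\pm1$. Labels are never contradictory, but examples may be repeated, as in [1]. It is convenient to give each distinct example a positive rational *mass* proportional to its number of copies. The *error* of a network is the fraction of the total mass on which its output differs from the label. A network with error 0 *fits* the training set.

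A *halfspace* is a subset $\{S>0\}$ of the cube and a *section* is a subset $\{S=0\}$, where $S$ is affine. Distances are Hamming distances. When $p=2n$, the *layer* $L_j$ consists of the inputs with $n+j$ coordinates equal to $+1$. The largest layer is $L_0$, so $|L_0|\ge2^p/(p+1)$. (Constructions for even $p$ extend to odd $p$ by adding a constant input.) Finally, $h$ is the binary entropy function. For $0<\rho<1/2$, a ball of radius $\rho p$ contains at most

$$V=2^{h(\rho)p}$$

vertices.

### A. Growth Algorithms

All algorithms considered have the form of Fig. 1. The group of $k$ cells added in one step is called a *story*.

> 1. Let $g_0$ be the constant $-1$, and set $t=1$.
> 2. Among all permitted stories, choose one whose top cell has least error. Freeze it and call its output $g_t$.
> 3. If the error is 0, stop. Otherwise increase $t$ and go to 2.

Fig. 1. Greedy growth with optimal training.

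Every cell sees the inputs. The remaining connections are as follows.

- *Tower algorithm:* A story is one cell, which sees $g_{t-1}$.
- *Pyramid algorithm* [2]: A story is one cell, which sees $g_1,\dots,g_{t-1}$.
- *Chain stories:* The bottom cell sees $g_{t-1}$, and each other cell sees the one below it. The whole network is then a tower.
- *Free stories:* Each cell sees $g_{t-1}$ and all earlier cells of its own story.

For single cells, the pocket algorithm of [1] is designed to carry out step 2 in the limit of many iterations. All bounds below hold however ties between optimal stories are broken.

### B. Elementary Facts

1) *Apex.* A halfspace $H=\{S>0\}$ has an *apex*, a vertex $z$ that maximizes $S$. If $x\in H$, then changing any coordinates of $x$ to agree with $z$ gives another point of $H$.

2) *No zero outputs.* Each $g_t$ is $\pm1$ on the training inputs. Otherwise a small change in the top bias would correct an example and spoil none.

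3) *Overriding.* Given halfspaces $H_1,\dots,H_k$ and $y=\pm1$, a free story can output $y$ on their intersection and copy a $\pm1$ activation $g$ elsewhere. Write $H_i=\{S_i>0\}$ with $0<|S_i|<1$ on the cube, let $u_i=\operatorname{sgn}S_i$ for $i<k$, and give the top cell the sum

$$y\Big[S_k+\sum_{i<k}(u_i-1)\Big]+k(g+y).$$

With $k=1$ and $H_1$ a single point, this is the convergence argument of [1].

4) *Sign changes.* A $\pm1$ function of a linear form $s(x)$ with at most $2c-1$ sign changes is computed by a tower of $c$ cells, as in the parity construction of [1]. The case $c=1$ is clear. For $c>1$, add changes outside the range of $s$ until there are exactly $2c-1$. The two outer intervals then have opposite signs. One cell can supply these signs and copy the cell below in between, where $2c-3$ changes remain.

5) *Normal form.* Consider a tower or chain story $u_i=\operatorname{sgn}(S_i(x)+v_iu_{i-1})$ whose top output is nonzero on the training inputs. Without changing that output on those inputs, it can be arranged that no cell outputs 0 there, and that for $i\ge2$

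$$u_i=\begin{cases}y&\text{on }H_i^y=\{yS_i>v_i\},\quad y=\pm1,\\ u_{i-1}&\text{elsewhere.}\end{cases}$$

First, working downward, make $v_i\ge0$ for $i\ge2$ by negating $v_i$ and all weights of cell $i-1$ when necessary. Next, again working downward, add a small positive multiple of $S_{i+1}$ to $S_i$. This turns each zero of $u_i$ into $\operatorname{sgn}S_{i+1}\ne0$ and leaves $u_{i+1}$ unchanged. Finally perturb the biases so that $S_i\ne\pm v_i$ everywhere.

### C. An Accounting Lemma

Most of the constructions contain a set $P$ of positive examples that is learned slowly. The other examples are called *guards*. They are covered by a few *groups* with the following properties:

- (G1) Some first story classifies every guard correctly.
- (G2) For each group and each $\pm1$ previous output $g$, some story classifies that group correctly and agrees with $g$ on all other examples.

Let $a_t$ be the mass of $P$ that $g_t$ classifies correctly. For $t\ge1$ let $M_t$ be the largest mass that $g_t$ misclassifies within one group, and set $M_0=0$.

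*Lemma 1:* Under (G1) and (G2), $a_T\ge M_1+\dots+M_T$.

*Proof:* Let $b_t$ be the mass of guards misclassified by $g_t$. Minimizing the error means maximizing $a_t-b_t$. By (G1), $a_1-b_1\ge0$. By (G2), $a_{t+1}-b_{t+1}\ge a_t-b_t+M_t$. Sum these inequalities and use $b_T\ge M_T$. □

Thus guard errors, counted anew after every story, are limited by progress on $P$. The constructions will ensure that rapid progress on $P$ requires more guard errors than this.

## III. Single-Cell Stories

### A. One Example per Cell

*1) Applicability:* Tower and pyramid algorithms, trained on a complete truth table without repetitions.

*2) Construction:* Let $s(x)=\sum_{i=1}^p i\,x_i$, and let $s_0$ be a most frequent value of $s$ on the cube. Label $P=\{s=s_0\}$ positive and every other input negative.

*3) Theory:*

*Theorem 1:* A two-cell tower fits this training set. The tower and pyramid algorithms each build exactly $|P|$ cells, and $|P|\ge2^p/(4p^{3/2})$. After $t$ cells, exactly $|P|-t$ examples are misclassified.

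*Proof:* Fact 4 gives the two-cell tower. For uniform $x$, the form $s$ has mean 0 and variance at most $p^3$. Hence $|s|<2p^{3/2}$ on at least three quarters of the cube. All values of $s$ have the same parity, so at most $3p^{3/2}$ values lie in this range. This gives the bound on $|P|$.

Changing one or two coordinates always changes $s$, so distinct points of $P$ are at distance at least 3. In particular, their neighbors are negative and no neighbor is shared.

Let $H$ be a halfspace with apex $z$, and let $r(x)$ be the distance from $x$ to $z$. By Fact 1, each $x\in H\cap P$ has at least $r(x)$ neighbors in $H$. Therefore

$$|H\cap P|-|H\setminus P|\le\sum_{x\in H\cap P}(1-r(x))\le1.\tag{1}$$

Only $x=z$ can contribute a positive term, and if it does then every other term is at most $-2$. So the left side equals 1 only when $H$ is a single point of $P$.

Suppose inductively that $g_t=+1$ exactly on a set $F\subset P$ with $|F|=t<|P|$, and that all cells built so far output $-1$ outside $F$. Outside $F$, the positive set of the next cell agrees with some halfspace $H$. That cell therefore makes at least

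$$|P|-t-|(H\cap P)\setminus F|+|H\setminus P|$$

errors, which by (1) is at least $|P|-t-1$. Fact 3 attains this value. Equality forces $H$ to be a single point of $P\setminus F$, and forces the cell to be positive on $F$. By Fact 2 it outputs $-1$ everywhere else. This completes the induction. □

*4) Comments:*

- With 30 inputs the algorithms build more than 1.6 million cells where two suffice.
- The upper bound of $2^p$ cells that [1] gives for a truth table can be improved by at most a factor $4p^{3/2}$, even for two-cell functions.
- The checksum $s$ comes from the codes of Varshamov and Tenengolts [12]. Using neighbors to limit what one inequality can cut from the cube goes back at least to Jeroslow [13].

### B. The Barrier at Error 1/3

In Theorem 1 the error is small from the start. The next construction keeps it large.

*1) Applicability:* Tower and pyramid algorithms, with repeated examples.

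*2) Construction:* Let $p=2n$. The points of $P=L_0$ are positive, with mass 1. The points of $L_1$ and $L_{-1}$ are negative, with a constant mass $W$. By Fact 4, a two-cell tower fits these examples.

*3) Theory:*

*Theorem 2:*

- (a) On every training set that two cells fit, an optimal first cell has error at most 1/3.
- (b) Fix $0<\epsilon<1/3$ and $2\epsilon/(1+\epsilon)<\rho<1/2$. For a suitable $W$, the tower algorithm needs $\Omega(2^{(1-h(\rho))p}/p)$ cells to reach error at most $\epsilon$ on the training set above.
- (c) The same lower bound holds for the pyramid algorithm if $0<\epsilon<1/5$ and $2\epsilon/(1-\epsilon)<\rho<1/2$.

*Proof:* (a) Put the two cells in normal form. The label is then the majority of $u_1$, $\operatorname{sgn}(S_2+v_2)$, and $\operatorname{sgn}(S_2-v_2)$. Each example is misclassified by at most one of these three single cells, so one of them has error at most 1/3.

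(b) The condition on $\rho$ allows a rational $W$ with

$$\frac{1-\rho}{\rho}<W<\frac{1-\epsilon}{2\epsilon}.$$

Take $L_1$ and $L_{-1}$ as the groups. The constant $-1$ gives (G1), and Fact 3 gives (G2).

The main step is to show that for every halfspace $H$ there is a side $\sigma=\pm1$ with

$$|H\cap L_0|\le\kappa|H\cap L_\sigma|+V,\qquad\kappa=\frac{(1-\rho)n+1}{\rho n}.\tag{2}$$

By the symmetry $x\mapsto-x$, assume that the weights of $H$ are nonnegative on a set $I$ of $n$ coordinates. Let $X_j$ and $Y_j$ consist of the points of $H\cap L_0$ and $H\cap L_1$, respectively, that have exactly $j$ negative coordinates in $I$. Raising any one of these coordinates sends a point of $X_j$ into $Y_{j-1}$. Each point of $Y_{j-1}$ arises in at most $n-j+1$ ways, so

$$j|X_j|\le(n-j+1)|Y_{j-1}|.$$

Thus $|X_j|\le\kappa|Y_{j-1}|$ for $j\ge\rho n$. A point of $X_j$ is at distance $2j$ from the vertex that is positive exactly on $I$. Hence the sets $X_j$ with $j<\rho n$ contain at most $V$ points in all. This proves (2).

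Put $\theta=\kappa/W$, which tends to a limit below 1 as $p$ grows. Write $g_t=\operatorname{sgn}(S+vg_{t-1})$ and $B=\{S-v>0\}$.

If $v\ge0$, then $g_t=+1$ at every example in $B$, and every newly positive example lies in $B$. Applying (2) to $B$ gives

$$a_t\le a_{t-1}+\theta M_t+V.$$

If $v<0$, then every example with $g_t=+1$ lies in $B$, and every guard in $B$ is misclassified by $g_{t-1}$ or by $g_t$. In this case (2) gives

$$a_t\le\theta(M_{t-1}+M_t)+V.$$

By induction, and then by Lemma 1,

$$a_T\le\theta\sum_{t\le T}M_t+TV\le\theta a_T+TV.\tag{3}$$

The total mass is at most $(1+2W)|L_0|$. Error at most $\epsilon$ therefore requires $a_T\ge(1-\epsilon(1+2W))|L_0|$, a positive constant times $|L_0|$. Now (3) gives $T=\Omega(|L_0|/V)$, as claimed.

(c) Choose a rational $W$ with $1/\rho<W<(1-\epsilon)/(2\epsilon)$. Let $U$ be the set of examples on which at least one of $g_1,\dots,g_T$ is positive. Let $B_t$ be the halfspace computed by cell $t$ when all earlier activations are held at $-1$. Then $U$ consists exactly of the examples in $B_1\cup\dots\cup B_T$.

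All but at most $TV$ points of $U\cap L_0$ lie in some $B_t$ at distance at least $\rho p$ from its apex. Each such point has at least $\rho p$ neighboring guards in $U$. A guard has $n+1$ neighbors in $L_0$, and $U$ contains at most $(2/W)\sum_tM_t$ guards. Since $a_T\le|U\cap L_0|$, inequality (3) holds with $\theta=(n+1)/(\rho nW)$. This again tends to a limit below 1, and the proof ends as before. □

*4) Comments:*

- For the tower algorithm the threshold 1/3 is exact. As $\epsilon$ decreases to 0, the coefficient $1-h(\rho)$ can be taken arbitrarily close to 1.
- Part (a) holds under every reweighting of the examples. Boosting [14], using the same optimal single-cell learner, therefore fits $E$ such examples with $O(\log E)$ cells. The exponential cost comes from the rule for growing the network.

## IV. Stories With Several Cells

Two jointly trained cells would solve the problems of Section III at once. This section asks what joint training achieves when the target is larger than a story.

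### A. Chain Stories

*1) Applicability:* A tower grown $k$ cells at a time, with repeated examples.

*2) Construction:* Let $p=2n$, $1\le k\le n$, and $8/p\le\rho<1/2$. Put $\Gamma=\lceil257/\rho^3\rceil^k$. The training inputs are the layers $L_{-k},\dots,L_k$, and $L_j$ has label $(-1)^j$. This is the parity problem restricted to the middle layers. The points of $P=L_0$ have mass 1. All others are guards, with mass $W=8\Gamma$.

*3) Theory:*

*Theorem 3:* A tower of $k+1$ cells fits this training set. Growth by chain stories of $k$ cells needs at least

$$\frac{2^{(1-h(\rho))p}}{4\Gamma(p+1)}$$

stories to reach error at most $1/(34k\Gamma)$.

*Proof:* The labels change sign $2k$ times, so Fact 4 gives the tower. Relabeling $L_0$ as negative leaves $2k-2$ changes, which gives (G1). The two groups are the guards above $L_0$ and those below it. For (G2) on the side $\sigma=\pm1$, let cell $i$ override with $(-1)^i$ on all layers $L_j$ with $\sigma j\ge i$.

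The following count will be used twice. Let $H$ be a halfspace, let $X\subset H$, and let $Z$ be a set of vertices. Suppose that for each layer $L_j$ meeting $X$ and each $\sigma=\pm1$ there is a $d\in\{0,1,2,3\}$ with $H\cap L_{j+\sigma d}\subset Z$. Then

$$|X|\le V+\lambda|Z|,\qquad\lambda=128/\rho^3.\tag{4}$$

To see this, discard the at most $V$ points within distance $\rho p$ of the apex. Each remaining point has at least $r=\lceil\rho p/2\rceil$ coordinates whose change toward the apex moves it in the same direction $\sigma$ through the layers. For the corresponding $d$, it therefore has at least $\binom rd$ points of $Z$ at distance $d$. By double counting, the number of points using a given $d$ is at most

$$|Z|\binom pd\Big/\binom rd\le|Z|\Big(\frac p{r-2}\Big)^d\le|Z|(4/\rho)^d.$$

Summing over $d$ proves (4).

Now put story $t$ in normal form. Let $G$ consist of the guards misclassified by $g_t$, together with the points of $L_1\cup L_{-1}$ misclassified by $g_{t-1}$. Then $W|G|\le2M_{t-1}+2M_t$. For $1\le i\le k$ define

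$$R_i=\bigcup_{|j|\le i}L_j,\qquad D_i=\bigcup_{i<l\le k}(H_l^+\cup H_l^-),\qquad Z_i=G\cup(D_i\cap R_i).$$

At examples outside $D_i$, the cells above cell $i$ all copy its output. Note that $Z_k=G$.

Let $i\ge2$ and $y=\pm1$. A guard in $H_i^y\cap R_i$ with label $-y$ either lies in $D_i$ or is misclassified by $g_t$. In both cases it lies in $Z_i$. Start from any layer in $R_{i-1}$ and move in either direction. A layer with label $-y$ is reached within one step. If that layer is $L_0$, two more steps reach $L_2$ or $L_{-2}$, which has the same label. Thus a guard layer in $R_i$ with label $-y$ is reached within three steps, and (4) gives

$$|H_i^y\cap R_{i-1}|\le V+\lambda|Z_i|.$$

Adding over the two values of $y$,

$$|Z_{i-1}|+V\le(2\lambda+1)(|Z_i|+V).\tag{5}$$

It remains to treat the bottom cell. Let $B$ be the halfspace it computes when $g_{t-1}=-1$. Every newly correct point of $L_0$ lies in $D_1$ or in $B$. Every point of $B\cap(L_1\cup L_{-1})$ lies in $Z_1$, because outside $D_1$ either $g_{t-1}$ or $g_t$ misclassifies it. So (4) gives $|B\cap L_0|\le V+\lambda|Z_1|$. Together with (5), this yields

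$$a_t-a_{t-1}\le(\lambda+1)|Z_1|+V\le\Gamma(|G|+V)\le\frac{M_{t-1}+M_t}4+\Gamma V.$$

Sum over $t$ and apply Lemma 1 to get $a_T\le2T\Gamma V$. The total mass is at most $17k\Gamma|L_0|$, so the stated error requires $a_T\ge|L_0|/2$. The bound follows. □

*4) Comments:*

- For fixed $k$ and $\rho$, the error stays above a positive constant for exponentially many stories.
- With $\rho=1/4$, the number of stories needed for an exact fit is exponential for every $k\le p/100$.
- With $\rho=8/p$, an exact fit takes at least $2^p/p^{O(k)}$ stories.

### B. Free Stories

*1) Applicability:* The upper bound holds for every training set fit by a network of $m$ cells, whatever its connections and weights. The lower bound holds already for an $m$-cell tower, with repeated examples.

*2) Theory:*

*Theorem 4:* Let $2\le k\le m$, and suppose a network of $m$ cells fits the training set. After $T$ free stories of $k$ cells, the error is at most $e^{-T/Q}$. Here $Q=3^mD^{m-k+1}$, and $D=O(p^2\log p)$ depends only on $p$.

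*Proof:* First, every halfspace is a union of at most $D$ sections. This decomposition is due to Hansen and Podolskii [15], and a short proof is included. By the integer weight bound of [16], after recoding each input as a suitable bit $z_i\in\{0,1\}$, a nonempty halfspace can be written as $\sum_iw_iz_i\le w_0$. The $w_i$ are integers in $[0,2^\Lambda)$, where $\Lambda=O(p\log p)$. Put

$$F_j=\lfloor w_0/2^j\rfloor-\sum_i\lfloor w_i/2^j\rfloor z_i.$$

The halfspace is $\{F_0\ge0\}$. Also $F_\Lambda=0$ and $2F_j-p\le F_{j-1}\le2F_j+1$. Hence $F_j\ge p$ implies $F_0\ge p$. Conversely, if $F_0\ge p$, then the largest $j$ with $F_j\ge p$ has $F_j<2p$. The halfspace is therefore the union of the sections $\{F_0=v\}$ for integers $0\le v<p$ and $\{F_j=v\}$ for $0\le j<\Lambda$ and $p\le v<2p$. Take $D=p(\Lambda+1)$.

Now partition the cube according to the $m$ activations of the fitting network. There are at most $3^m$ parts, each an intersection of $m$ halfspaces or sections. Expand $m-k+1$ of these as unions of sections. An intersection of sections is again a section, as a generic linear combination of their equations shows. So the cube is covered by at most $Q$ sets of the form

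$$\{\ell=0\}\cap H_1\cap\dots\cap H_{k-1},$$

where some $H_i$ may be the whole cube. Within each set all training labels agree.

Write $H_1=\{S>0\}$ with $|S|<1$, and scale $\ell$ so that its nonzero values have magnitude at least 2. Then

$$\{\ell=0\}\cap H_1=\{S+\ell>0\}\cap\{S+\ell<1\}.$$

Each covering set is thus an intersection of $k$ halfspaces. One of them contains at least a fraction $1/Q$ of the currently misclassified mass. By Fact 3 a story can correct all of it and change nothing else. An optimal story does at least as well, so the error is at most $(1-1/Q)^T$. □

The exponent of $p$ in this bound is best possible up to a constant factor.

*Theorem 5:* Let $1\le k<m\le p/2$ and $n=\lfloor p/(2m)\rfloor$. There is a training set with repeated examples, fit by a tower of $m$ cells, on which growth by free stories of $k$ cells needs at least

$$\frac{(n/10)^m}{4(p+3)^k}$$

stories to reach error at most $2^{-m}/(8m)$. For fixed $m$ this is $\Omega(p^{m-k})$.

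*Proof:* See the Appendix.

*3) Comments:*

- A free story of two cells differs from a chain story by one connection, from $g_{t-1}$ to the upper cell. For each fixed $m\ge3$ and sufficiently small constant error, that connection changes the worst case from exponential to polynomial in $p$.
- If $k\ge m$, one free story suffices.

## V. Discussion

The existence of a small tower says very little about the size of the tower that greedy training builds. In the worst case over two-cell targets, all the cells after the first, up to an exponential number, fail to improve on the constant 1/3. Fixed lookahead within the tower leaves the growth exponential. With free wiring, pairs of cells give polynomial growth for targets of fixed size, and the degree is determined up to a constant factor by the number of cells that a story lacks.

These are worst-case results for algorithms that minimize the number of errors at each step. They do not cover other training criteria, or stories that see the internal cells of earlier stories. Theorem 4 counts stories and does not address the time needed to train one.

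Two gaps remain. The error threshold for the pyramid algorithm on two-cell targets is located only between 1/5 and 1/3. The degree for free stories is located only between $m-k$ and $2(m-k+1)$, apart from logarithmic factors.

## Appendix
## Proof of the Lower Bound for Free Stories

The proof of Theorem 5 combines Lemma 1 with known ideas from communication complexity. These are the simulation of threshold cells by comparisons [17], the small discrepancy of the comparison function [18], [19], and the use of tensor powers to multiply discrepancy bounds [20]. The only result assumed is Hilbert's inequality [21]: a finite matrix with entries $1/(i-j)$ for $i\ne j$ and zero diagonal has operator norm at most $\pi$.

1) *The training set.* Let $N=2^n$. Read $2mn$ of the inputs as the binary digits of numbers $\xi_1,\eta_1,\dots,\xi_m,\eta_m$ in $\{0,\dots,N-1\}$, and hold any other inputs constant. Define a probability distribution on pairs by

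$$\mu_0(i,j)=\frac1Z\Big\lceil\frac N{|i-j|}\Big\rceil\quad(i\ne j),\qquad\mu_0(i,i)=0,$$

where $Z$ is the normalizing constant. Let $\mu(\xi,\eta)=\prod_l\mu_0(\xi_l,\eta_l)$.

The training inputs are the support of $\mu$. The positive set $P$ consists of those with $\xi_l>\eta_l$ for every $l$, so $\mu(P)=2^{-m}$. Positive examples have mass $\mu$. All others are negative guards, with mass $4m\mu$.

The groups are the sets of examples in the $m$ halfspaces $\{\xi_l<\eta_l\}$. Overriding with $-1$ on each in turn, starting from the constant $+1$, gives an $m$-cell tower that fits the data. The constant $-1$ gives (G1), and Fact 3 gives (G2).

2) *The signed distribution has small norm.* Let $A_0(i,j)=\operatorname{sgn}(i-j)\mu_0(i,j)$. Each off-diagonal entry of $ZA_0$ differs from $N/(i-j)$ by less than 1, so $\|ZA_0\|\le\pi N+N<5N$. Also

$$Z\ge2N\sum_{d=1}^N\frac{N-d}d=2N^2\sum_{d=2}^N\frac1d\ge N^2n.$$

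Let $A$ be the $m$th tensor power of $A_0$, with rows indexed by $\xi$ and columns by $\eta$. Then $\|A\|\le(5/(Nn))^m$. Moreover $|A|=\mu$ entrywise, and $A=\mu$ on $P$.

3) *The sum of $A$ over a block set is at most $(5/n)^m$.* A *block set* is a union of rectangles $I_s\times J_s$ in which the row sets are pairwise disjoint and so are the column sets. By the Cauchy–Schwarz inequality, the sum of $A$ over such a set is at most

$$\|A\|\sum_s\sqrt{|I_s||J_s|}\le\|A\|N^m\le(5/n)^m.$$

Note that the intersection of two block sets is a block set.

4) *The positive set of a $k$-cell network is a disjoint union of at most $(p+3)^k$ block sets.* When the earlier activations are fixed, a cell compares a number $\alpha(\xi)$ with a number $\beta(\eta)$. Together these take at most $2N^m$ values. Replace the values by their ranks, written with $mn+1$ bits.

The pairs with equal ranks form a block set. So do the pairs whose ranks first differ at a given bit in a given direction, with one rectangle for each common prefix. This partitions all pairs into at most $2mn+3\le p+3$ block sets, on each of which the comparison is constant. Refining the partition one cell at a time proves the claim.

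Steps 2)–4) show that the positive set $B$ of any $k$-cell network satisfies

$$\mu(B\cap P)-\mu(B\setminus P)\le\sum_{(\xi,\eta)\in B}A(\xi,\eta)\le\delta,\qquad\delta=(p+3)^k(5/n)^m.\tag{6}$$

5) *Progress on $P$ is slow.* Let $B$ be the positive set of story $t$ when its input $g_{t-1}$ is held at $-1$. Every newly correct point of $P$ lies in $B$. Every guard in $B$ is misclassified by $g_{t-1}$ or by $g_t$. Since there are $m$ groups,

$$4m\,\mu(B\setminus P)\le m(M_{t-1}+M_t).$$

By (6), $a_t-a_{t-1}\le(M_{t-1}+M_t)/4+\delta$. Summing and applying Lemma 1 gives $a_T\le2T\delta$.

The total mass is at most $4m$, so error at most $2^{-m}/(8m)$ requires $a_T\ge2^{-m-1}$. Hence $T\ge2^{-m}/(4\delta)$, which is the stated bound. □
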